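# DROVE: Distributionally Robust Offline Verification and the Exact Price of a Guaranteed Policy Value

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of certifying a lower bound on the value of a policy from logged trajectories. Conservative offline reinforcement learning promises such a bound, but its guarantees involve an unknown model error or a correctly specified function class. We assume only the Markov property, a known behavior policy, and a bound $\rho$ on the KL divergence between the target and behavior state occupancies. We propose ***d**istributionally **r**obust **o**ffline **ve**rification* (DROVE), which turns any critic into a valid lower bound by penalizing the fluctuations of its multi-step temporal-difference error.

We then determine how tight such a bound can be at long horizons. On every nondegenerate ergodic tabular system observed together with irrelevant noise, the gap of DROVE from $N$ transitions is
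$$(1+o(1))\sqrt{\frac{2\sigma^2\kappa\,(\rho-\rho_0)}{\log N}}.$$
Here $\sigma^2$ is the conditional variance of the next-state value, $\kappa$ is the KL divergence between the policies, and $\rho_0$ is the true occupancy divergence. No valid method improves the constant on any one of these systems, even if it is handed the true dynamics as a candidate model. The rate is unchanged under bounded concentrability. Thus a value that can be estimated from $O(\varepsilon^{-2})$ trajectories takes $\exp(\Theta(\varepsilon^{-2}))$ transitions to certify.

## 1 Introduction

In offline reinforcement learning (RL), a policy must be judged before it is run. The standard safeguard is pessimism: one reports a number that the true value is guaranteed to exceed. Existing guarantees fall into three categories.

1. Importance sampling needs no model, but its cost grows exponentially with the horizon (Thomas et al., 2015).
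2. Methods based on state coverage have polynomial cost, provided that a class of models, values or density ratios is correctly specified (Liu et al., 2018; Xie et al., 2021; Uehara and Sun, 2022).
3. Conservative critics such as CQL and COMBO underestimate the value once their penalty weight is large enough (Kumar et al., 2020; Yu et al., 2021).

DROMO (Liu, Chen and Zhong, 2021) belongs to the third category. It seeks a lower bound without uncertainty quantification through the variance penalty of distributionally robust optimization (Duchi and Namkoong, 2019), and it suggests that calibrating the model could reduce the penalty needed. Its required penalty weight still depends on the total variation error of the model, which the user does not know. This leaves a basic question. Can a variance penalty computed from the data replace every assumption on the model, and if so, how much pessimism is needed?

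Our contribution is an answer with the exact constant. Section 3 introduces DROVE, which penalizes multi-step temporal-difference (TD) errors, whereas DROMO penalizes Q-values. Section 4.1 shows that DROVE is valid in every MDP with the stated coverage, whatever critic it is given. Section 4.2 shows that its gap is
$$\Delta_n=\sqrt{2\sigma^2\kappa(\rho-\rho_0)/\log N}\tag{1}$$
to first order, and that this is optimal instance by instance. Section 4.3 shows that the rate persists when the density ratio is known up to a factor arbitrarily close to one.

Variance regularization and behavior regularization are usually treated as separate devices. Equation (1) shows that the unavoidable penalty is proportional to their geometric mean. It also shows that, at long horizons, the polynomial rates in the second category rest on assumptions that cannot be checked at a polynomial rate.

## 2 Preliminaries

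### 2.1 Discounted MDPs and Policy Evaluation

Fix a standard Borel state space $\mathcal S$, a finite action space $\mathcal A$, and a discount $\gamma=1-1/H$. The target policy $\pi$ and behavior policy $\beta$ are stationary and known, and $\beta(a|s)>0$ whenever $\pi(a|s)>0$. An MDP $\mathcal M$ consists of dynamics $P$, a reward $r(s,a)\in[0,1]$, and an initial law $\mu_0$. The state occupancy and normalized value are
$$d^\pi_{\mathcal M}=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}_\pi(s_t),\qquad J(\mathcal M)=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge0}\gamma^tr_t .$$
Our coverage class is
$$\mathfrak M_\rho=\{\mathcal M:\ \mathrm{KL}(d^\pi_{\mathcal M}\,\|\,d^\beta_{\mathcal M})\le\rho\}.$$
Since $\mathrm{KL}\le\log(1+\chi^2)\le\log\|d^\pi/d^\beta\|_\infty$, this is weaker than the usual concentrability conditions.

### 2.2 Offline Data Collection

The dataset consists of $n$ independent trajectories $(s_0,a_0,r_0,\dots,s_T)$ generated by $\beta$. It has $N=nT$ transitions. Fix $\delta\in(0,1)$.

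**Definition 2.1.** *A possibly randomized statistic $\hat J$ is a $\delta$-certificate for a class $\mathfrak M$ if $\Pr_{\mathcal M}(\hat J\le J(\mathcal M))\ge1-\delta$ for every $\mathcal M\in\mathfrak M$.*

We study tightness when the horizon is too long for importance sampling over whole trajectories.

**Assumption 2.2 (Long horizon).** *As $n\to\infty$, we have $\log^2n\le H\le n^{O(1)}$ and $H\log n\le T\le Hn^{o(1)}$.*

For a given $H$, this covers sample sizes from a small power of $H$ up to $e^{\sqrt H}$. Note that $\log N\sim\log(nH)=\Theta(\log n)$.

### 2.3 Benchmark Models

A certificate must be valid throughout $\mathfrak M_\rho$. We measure its tightness where learning is easiest, on a tabular system observed together with irrelevant noise.

**Assumption 2.3 (Benchmark).** *The state is $s=(x,u)\in\mathcal X\times[0,1)$, with $\mathcal X$ finite, and both policies depend only on $x$. In $\mathcal M_0$, the coordinate $x$ follows a fixed tabular MDP with dynamics $P_0$ and reward $r(x,a)$. The coordinate $u$ is drawn independently and uniformly at every step. The chain on $\mathcal X$ under $\pi$ is irreducible and aperiodic.*

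The chain under $\beta$ is then irreducible and aperiodic too. Let $d$ and $\mu$ be the stationary laws under $\pi$ and $\beta$. Call $y=(x,a)$ *active* if $\pi(a|x)>0$. Write $d(y)=d(x)\pi(a|x)$ and $\bar J=\sum_yd(y)r(y)$.

The differential values solve, on active pairs,
$$q(y)=r(y)-\bar J+(P_0v)(y),\qquad v(x)=\sum_a\pi(a|x)q(x,a),\qquad \sum_xd(x)v(x)=0.$$
Set $q=0$ on the other pairs. Put $\psi(y,x')=v(x')-(P_0v)(y)$ and $\sigma^2(y)=\sum_{x'}P_0(x'|y)\psi(y,x')^2$. The parameters in (1) are
$$\sigma^2=\sum_yd(y)\sigma^2(y),\qquad \kappa=\sum_xd(x)\,\mathrm{KL}\big(\pi(\cdot|x)\,\|\,\beta(\cdot|x)\big),\qquad\rho_0=\mathrm{KL}(d\|\mu).$$
Throughout, we take the nondegenerate case $\sigma^2>0$, $\kappa>0$ and $\rho>\rho_0$, with $\rho$ fixed.

## 3 Distributionally Robust Offline Verification

Let $Q$ be any bounded critic, fixed independently of the dataset, and let $V(s)=\sum_a\pi(a|s)Q(s,a)$. Its TD error is
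$$g_t=r_t+\gamma V(s_{t+1})-Q(s_t,a_t).$$
In every MDP, $|g_t|\le B:=1+\sup_{s,a,s'}|\gamma V(s')-Q(s,a)|$.

Write $\mathbb E^\pi_\nu$ for the expectation when $s_0\sim\nu$ and actions follow $\pi$. The flow equation $d^\pi=(1-\gamma)\mu_0+\gamma d^\pi P^\pi$ gives
$$J(\mathcal M)=(1-\gamma)\,\mathbb E_{\mu_0}V+\mathbb E^\pi_{d^\pi}g_0.\tag{2}$$
The unknown $d^\pi$ lies in a divergence ball around $d^\beta$, so the last term can be bounded by robust optimization. For a $\chi^2$ ball this gives the variance penalty of Duchi and Namkoong. For a KL ball we use its exponential counterpart.

**Theorem 3.1 (Donsker–Varadhan; see Boucheron et al., 2013).** *For probability measures $p,p'$ and bounded $Z$, we have $\mathbb E_pZ\le\mathrm{KL}(p\|p')+\log\mathbb E_{p'}e^Z$.*

**Robust multi-step score.** Applied to one TD error, this bound leaves a penalty that does not vanish. However, a window of $k$ steps under $\pi$ has the same divergence as its first state, while averaging divides the TD variance by $k$. We therefore use
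$$Z_t=\phi(s_t)-\frac1k\sum_{j<k}\phi(s_{t+j})-\lambda\sum_{j<k}g_{t+j},\qquad |Z_t|\le Z_{\max}:=2\|\phi\|_\infty+\lambda kB.$$
Here $\lambda>0$ is an inverse temperature and $\phi$ is a bounded guess of $\log(d^\pi/d^\beta)$. The $\phi$ terms nearly cancel in expectation under $d^\pi$. They recover the part of the budget $\rho$ that is spent on the predictable shift of states.

**Off-policy estimation.** We reweight each window by $W_t=\prod_{j<k}\pi(a_{t+j}|s_{t+j})/\beta(a_{t+j}|s_{t+j})$. The weighted quantity is nonnegative, so clipping can only make the result more conservative.

> **Algorithm 1: Distributionally Robust Offline Verification (DROVE)**
>
> **Require:** $Q$, $\phi$, window $1\le k\le T$, $\lambda>0$, clipping level $K\ge1$, radius $\rho$, and $\iota=\log(2/\delta)$.
>
> 1. For each trajectory, compute $Y=\min\big\{K,\ (1-\gamma)\sum_{t=0}^{T-k}\gamma^tW_t(1-e^{Z_t-Z_{\max}})\big\}$.
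> 2. Let $\bar Y$ and $\bar V$ be the averages of $Y$ and $V(s_0)$ over trajectories.
> 3. Set $U=\max\big\{e^{-Z_{\max}},\ e^{Z_{\max}}\big(1-\bar Y+\sqrt{2K\iota/n}+K\iota/n\big)\big\}$.
> 4. Return $\displaystyle\hat J=(1-\gamma)\Big(\bar V-\|V\|_\infty\sqrt{2\iota/n}\Big)-\frac{\rho+\log U+kZ_{\max}/H}{\lambda k}$.

A learned dynamics model can supply $Q$, $\phi$, $k$ and $\lambda$, as described in Appendix B. Its errors affect only the tightness of the output.

## 4 Theoretical Analysis of DROVE

We show that DROVE is valid, compute its gap, and prove that the gap cannot be improved. The proofs are in Appendix C.

### 4.1 Lower Bound on the Value

**Theorem 4.1 (Validity).** *For every $n,H,T$ and all inputs chosen independently of the dataset, DROVE is a $\delta$-certificate for $\mathfrak M_\rho$.*

The theorem needs no realizability, smoothness or mixing, and it does not use Assumptions 2.2 and 2.3.

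### 4.2 The Exact Price of Certification

**Theorem 4.2 (Gap of DROVE).** *Let Assumptions 2.2 and 2.3 hold, and put $\alpha_n=(\log n)^{-1/5}$. Suppose that the inputs $Q_n,\phi_n$ do not depend on $u$, and that*
$$Q_n\to q,\qquad \phi_n\to\log\frac d\mu,\qquad k=(1-3\alpha_n+o(\alpha_n))\frac{\log(nH)}\kappa,$$
$$\lambda^2k\to\frac{2(\rho-\rho_0)}{\sigma^2},\qquad K=n^{1-\alpha_n}.$$
*Then $(J(\mathcal M_0)-\hat J)/\Delta_n\to1$ in probability under $\mathcal M_0$.*

Our main result is the converse.

**Theorem 4.3 (Optimality on every instance).** *Let Assumptions 2.2 and 2.3 hold. For every sequence of $\delta$-certificates $\hat J_n$ for $\mathfrak M_\rho$ and every $\varepsilon\in(0,1)$,*
$$\limsup_{n\to\infty}\ \Pr_{\mathcal M_0}\Big(\hat J_n\ge J(\mathcal M_0)-(1-\varepsilon)\Delta_n\Big)\le\delta.$$

The certificate may be designed with full knowledge of $\mathcal M_0$ and may use unlimited computation. The target policy may be deterministic or stochastic. In this regime, the two theorems say that certifying a correct model's prediction to accuracy $\varepsilon$ takes
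$$N=\exp\!\Big(\big(2+o(1)\big)\,\sigma^2\kappa(\rho-\rho_0)/\varepsilon^2\Big)$$
transitions. Replacing $r$ by $1-r$ gives the same statements for upper confidence bounds.

The proof builds an MDP whose state stores pre-drawn transition outcomes on tapes, encrypted in $O(\log N)$ bits of $u$. Outcomes tilted slightly against the agent enter at the far end of each tape. Every action moves the tapes by its log-likelihood ratio $\log(\pi/\beta)$, and the tapes are about $\log N$ nats long.

Under $\beta$ the tapes drift backward, so with high probability no tilted outcome appears in the dataset. Under $\pi$ they drift forward at speed $\kappa$, and almost every outcome used is tilted. The tapes hold about $\log N/\kappa$ outcomes. A tilt of size $\lambda$ therefore costs $\lambda^2\sigma^2\log N/(2\kappa)$ in coverage and lowers the value by $\lambda\sigma^2$. Setting the cost equal to $\rho-\rho_0$ gives (1).

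### 4.3 Certification with Bounded Density Ratios

The slow rate does not come from the weakness of KL coverage. For $\varepsilon\in(0,1)$, let $\mathfrak M^\varepsilon$ contain the MDPs on $\mathcal X\times[0,1)$ for which

- the density ratio $(d^\pi_{\mathcal M}/d^\beta_{\mathcal M})(x,u)$ exists and is within a factor $e^{\pm\varepsilon}$ of $d(x)/\mu(x)$, and
- the $x$-marginal of $d^\beta_{\mathcal M}$ is within a factor $e^{\pm\varepsilon}$ of $\mu$.

**Theorem 4.4.** *Let Assumptions 2.2 and 2.3 hold. There is $c_0>0$, depending only on the benchmark and the policies, such that for every $\varepsilon\in(0,1)$, every sequence of $\delta$-certificates for $\mathfrak M^\varepsilon$ satisfies*
$$\limsup_{n\to\infty}\ \Pr_{\mathcal M_0}\Big(\hat J_n\ge J(\mathcal M_0)-\frac{c_0\,\varepsilon}{\sqrt{\log N}}\Big)\le\delta.$$

Consider the class with $\|d^\pi/d^\beta\|_\infty\le C$, for any $C>\max_x d(x)/\mu(x)$. It contains some $\mathfrak M^\varepsilon$ and is contained in $\mathfrak M_{\log C}$, so its optimal gap is $\Theta(1/\sqrt{\log N})$. The same holds for a $\chi^2$ ball of any radius exceeding $\chi^2(d\|\mu)$.

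## 5 Related Work

### 5.1 Off-policy Evaluation

Under state coverage, efficient estimators require consistent estimates of values and density ratios (Kallus and Uehara, 2022; Mehrabi and Wager, 2024). The intervals of Dai et al. (2020) and Feng et al. (2021) rely on linear or kernel classes. Li, Kuhn and Sutter (2025) give distributionally robust bounds for tabular MDPs.

The closest estimator is the partial-history importance weighting of Hu and Wager (2023), from which we take the use of logarithmically long windows. They obtain polynomial minimax rates when the full system, including any hidden state, has a bounded mixing time. We assume coverage in place of mixing. The use of TD errors as control variates follows Jiang and Li (2016). The window length $\log N/\kappa$ reflects the sample size of importance sampling found by Chatterjee and Diaconis (2018).

### 5.2 Model-free Offline Reinforcement Learning

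The closest hardness results are those of Foster et al. (2022) and, for trajectory data, Jia et al. (2024). They construct particular MDPs on which coverage and value realizability do not suffice. The concentrability in Jia et al. is polynomial in the horizon. Jajoo (2026) and Luo et al. (2026) give exponential lower bounds for partially observed systems with history-dependent logging.

These are worst-case results under realizability assumptions, which we do not make. Our lower bound holds at every benchmark, allows any positive slack in coverage, and is matched in its constant.

Hiding a latent variable in a random labeling of states is an idea from Foster et al. and Jia et al. Barber (2020) uses a related argument for distribution-free regression. Our tapes also draw on the representation of Markov chains by stacks of pre-drawn moves (Wilson, 1996) and on the CUSUM statistic (Page, 1954; Lorden, 1971). To our knowledge, driving a delay line by the policy likelihood ratio is new.

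### 5.3 Model-based Offline Reinforcement Learning

MOPO (Yu et al., 2020) assumes a valid estimate of model error. Uehara and Sun (2022) assume a realizable model class. The guarantees of COMBO and DROMO contain the model error explicitly. Calibration has been proposed as a checkable alternative, for dynamics by Malik et al. (2019) and for values by van der Laan and Kallus (2025). Theorem 4.3 limits what any such check can certify from behavior data.

## 6 Conclusion and Discussion

A distributionally robust penalty gives a guaranteed lower bound on policy value with no assumption on the model. At long horizons its optimal size is (1), and DROVE attains it.

Our sharp constant is asymptotic and specific to KL coverage. For $\chi^2$ and sup-norm coverage we determine only the order. The alternative MDPs retain information for about $\log N$ steps and are only shown to cover the target policy. A known mixing time for the full state therefore changes the problem, and we do not know whether coverage of all policies does. The case of an unknown behavior policy also remains open.

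## A Additional Notes on Dynamics Calibration

Malik et al. (2019) and the appendix of DROMO relate value error to calibration under the evaluated policy's own distribution. Offline, calibration can only be measured under $\beta$. For the forecast $P_0$ of $x'$, let
$$\mathrm{CE}(\mathcal M)=\mathbb E\,\big\|\Pr(x'=\cdot\mid x,a)-P_0(\cdot|x,a)\big\|_1,$$
where $s\sim d^\beta_{\mathcal M}$, $a\sim\beta$, and the transition follows $\mathcal M$. By convexity, this dominates the $\ell_1$ calibration error that conditions only on the forecast.

**Corollary A.1.** *In the setting of Theorem 4.4, for all large $n$ some $\mathcal M\in\mathfrak M^\varepsilon$ with the same reward as $\mathcal M_0$ satisfies*
$$\mathrm{CE}(\mathcal M)\le2H/N^2,\qquad J(\mathcal M_0)-J(\mathcal M)\ge c_0\varepsilon/\sqrt{\log N}.$$

*Proof.* Take any MDP from the family constructed in Appendix C.5. Given the past defined there, $x_{t+1}$ has law $P_0(\cdot|x_t,a_t)$ unless $\max_{j\le t}D_j>m$. By Lemma C.3, that event has probability at most $t/N^2$. Average over $t$ with weights $(1-\gamma)\gamma^t$ and use convexity. ∎

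Taking $H=\lceil\log^2n\rceil$ rules out every off-policy error bound of the form $\mathrm{poly}(H)\cdot\mathrm{CE}^a$ with $a>0$, even at bounded concentrability.

## B Additional Notes on Automatic Tuning

DROVE need not be told $\mathcal M_0$. Split the trajectories in half. On the first half, fit a tabular model on $\mathcal X$ from the first visit to each pair $(x,a)$ in each trajectory. Compute $q,d,\mu,\sigma^2,\kappa,\rho_0$ in this model and substitute them into the choices of Theorem 4.2. Run DROVE on the second half. If the substituted inputs are undefined or inadmissible, return $0$.

Conditioning on the first half shows that this procedure is valid throughout $\mathfrak M_\rho$. Under $\mathcal M_0$, each pair with $\beta(a|x)>0$ is visited by a trajectory with probability bounded away from zero. Hence the fitted transition probabilities have error at most $n^{-1/3}$ with probability tending to one.

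The six quantities above are smooth functions of these probabilities, so the hypotheses of Theorem 4.2 hold on that event. Halving $n$ does not change $\log N$ to first order. A single procedure therefore attains (1) on every benchmark.

## C Missing Proofs in Section 4

Constants $C,c>0$ may change from line to line and do not depend on $n$. We write $y_t=(x_t,a_t)$ and $\psi_t=\psi(y_t,x_{t+1})$.

### C.1 Proof of Theorem 4.1

Fix $\mathcal M\in\mathfrak M_\rho$ and put $\Psi=\mathbb E^\pi_{d^\beta}e^{Z_0}$. Iterating the flow equation gives $d^\pi\ge\gamma^jd^\pi(P^\pi)^j$. So, when $s_0\sim d^\pi$, the law of $s_j$ is within total variation $1-\gamma^j\le j/H$ of $d^\pi$. Summing over $j<k$,
$$\mathbb E^\pi_{d^\pi}Z_0\ge-\lambda k\,\mathbb E^\pi_{d^\pi}g_0-kZ_{\max}/H.$$
The window laws started from $d^\pi$ and $d^\beta$ share their transition kernels, so their KL divergence is at most $\rho$. Theorem 3.1 bounds the left side by $\rho+\log\Psi$. By (2),
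$$J(\mathcal M)\ge(1-\gamma)\mathbb E_{\mu_0}V-\frac{\rho+\log\Psi+kZ_{\max}/H}{\lambda k}.\tag{3}$$

The summands in $Y$ are nonnegative. Dropping the clipping, extending the sum to infinity and changing measure gives
$$\mathbb EY\le Y_*:=1-\Psi e^{-Z_{\max}}\le1.$$
Thus $0\le Y\le K$ and $\mathbb EY^2\le K$. By Bernstein's inequality, with probability at least $1-\delta/2$,
$$\bar Y\le Y_*+\sqrt{2K\iota/n}+K\iota/n,$$
which implies $U\ge\Psi$. By Hoeffding's inequality, $\mathbb E_{\mu_0}V\ge\bar V-\|V\|_\infty\sqrt{2\iota/n}$ with probability at least $1-\delta/2$. On both events, (3) gives $\hat J\le J(\mathcal M)$. ∎

### C.2 Auxiliary Lemmas

Let $\pi'\in\{\pi,\beta\}$. Let $(\mathcal F_t)$ be a filtration for which $x_t$ and $a_{t-1}$ are $\mathcal F_t$-measurable. Call the process *$\tau$-close under $\pi'$* if

- $a_t\sim\pi'(\cdot|x_t)$ given $\mathcal F_t$, and
- given $(\mathcal F_t,a_t)$, the law of $x_{t+1}$ is within total variation $\tau$ of $P_0(\cdot|y_t)$.

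**Lemma C.1.** *Let the process be $\tau$-close under $\pi'$. Let $h(y,x')$ be bounded, with stationary mean $\bar h$ under $(P_0,\pi')$. There are martingale differences $M_j$, with $|M_j|\le C\|h\|_\infty$, such that for all $i\le t$,*
$$\Big|\sum_{j=i}^{t-1}\big(h(y_j,x_{j+1})-\bar h-M_j\big)\Big|\le C\|h\|_\infty\big(1+\tau(t-i)\big).$$
*Moreover, $(1-\gamma)\sum_t\gamma^t\,\mathbb Eh(y_t,x_{t+1})=\bar h+O\big(\|h\|_\infty(\tau+1/H)\big)$.*

*Proof.* By irreducibility, the Poisson equation $f-P_0^{\pi'}f=\mathbb E_{P_0,\pi'}[h\mid x]-\bar h$ has a solution with $\|f\|_\infty\le C\|h\|_\infty$. The variable
$$X_j=h(y_j,x_{j+1})-\bar h+f(x_{j+1})-f(x_j)$$
has conditional mean $O(\tau\|h\|_\infty)$. Take $M_j=X_j-\mathbb E[X_j|\mathcal F_j]$ and telescope. The last claim follows by taking expectations and summing by parts. ∎

The next lemma hides a finite memory in the noise coordinate.

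**Lemma C.2.** *Let $\widetilde{\mathcal M}$ be an MDP on $\mathcal X\times\Omega$, with $\Omega$ finite and reward $r(x,a)$. Suppose that the laws of the $(x,a)$-part of the dataset under $\widetilde{\mathcal M}$ and $\mathcal M_0$ are within total variation $\zeta$. Then there are finitely many MDPs $\mathcal M_z$ on $\mathcal X\times[0,1)$, and maps $\omega_z:[0,1)\to\Omega$, with the following properties.*

1. *Each $\mathcal M_z$ has the same value, occupancy divergence and occupancy $x$-marginals as $\widetilde{\mathcal M}$. Its density ratio at $(x,u)$ is that of $\widetilde{\mathcal M}$ at $(x,\omega_z(u))$.*
2. *Every $\delta$-certificate for $\{\mathcal M_z\}$ satisfies $\Pr_{\mathcal M_0}(\hat J>J(\widetilde{\mathcal M}))\le\delta+\zeta+2/N$.*

*Proof.* Identify $\Omega$ with a cyclic group and put $I=N^3$. Divide $[0,1)$ into equal intervals indexed by $(i,l)\in[I]\times\Omega$. For a key $z\in\Omega^I$, set $\omega_z(u)=l-z_i$ on interval $(i,l)$.

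To emit a memory $\omega$, draw $i$ uniformly and then draw $u$ uniformly from interval $(i,\omega+z_i)$. The MDP $\mathcal M_z$ decodes its state, makes a transition of $\widetilde{\mathcal M}$, and emits the new memory. Its initial state is emitted in the same way. The emission is decodable and is the same under both policies, which proves property 1.

Now draw $z$ uniformly. The dataset has at most $2N$ states, so their indices $i$ are distinct except with probability $2/N$. Given distinct indices and the entire latent dataset, the labels $\omega+z_i$ are independent and uniform, exactly as under $\mathcal M_0$. The mixture over $z$ of the data laws is therefore within $\zeta+2/N$ of the law under $\mathcal M_0$. Under this mixture, $\hat J>J(\widetilde{\mathcal M})$ has probability at most $\delta$. ∎

For a fixed integer $b\ge1$, define
$$\xi(y)=\Big\lfloor b\log\frac{\pi(a|x)}{\beta(a|x)}\Big\rfloor$$
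on active pairs, and $\xi(y)=-\infty$ otherwise. Let $\xi_{\max}$ be the maximum of $|\xi|$ over active pairs. Let $\bar\xi=\sum_{y\text{ active}}d(y)\xi(y)\ge b\kappa-1$. Write $\xi_t=\xi(y_t)$ and set
$$D_0=0,\qquad D_{t+1}=\max\{0,D_t+\xi_t\}.$$

**Lemma C.3.** *Under $\beta$ and any dynamics, $\Pr(\max_{j\le t}D_j>m)\le te^{-m/b}$ for $m\ge0$. If the process is $\tau$-close under $\beta$ for sufficiently small $\tau$, then $\sup_t\mathbb ED_t\le C$.*

*Proof.* We have $D_t=\max_{i\le t}\sum_{j=i}^{t-1}\xi_j$. Since $\mathbb E_\beta[e^{\xi_j/b}|\mathcal F_j]\le1$, the process $\exp(\sum_{j=i}^{t-1}\xi_j/b)$ is a nonnegative supermartingale for each $i$. Ville's inequality and a union bound over $i$ give the first claim.

The stationary mean of $\xi$ under $\beta$ is at most $-b\sum_x\mu(x)\mathrm{KL}(\beta(\cdot|x)\|\pi(\cdot|x))$. This is negative because $\kappa>0$. Truncate $\xi$ from below so that it is bounded and still has negative mean. For small $\tau$, Lemma C.1 and Azuma's inequality give, for $w\ge0$,
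$$\Pr\Big(\sum_{j=i}^{t-1}\xi_j\ge w\Big)\le Ce^{-c(w+t-i)}.$$
Summing over $i$ gives $\Pr(D_t\ge w)\le Ce^{-cw}$. ∎

Both constructions below use the *tilted* law
$$P_\lambda(x'|y)=P_0(x'|y)\big(1-\lambda\psi(y,x')\big).$$
For small $\lambda$ this is a probability law, and under it $\psi$ has mean $-\lambda\sigma^2(y)$.

On active pairs, $r(y_t)=\bar J+q(y_t)-v(x_{t+1})+\psi_t$. Under $\pi$ we also have $\mathbb Eq(y_t)=\mathbb Ev(x_t)$. Suppose each transition is drawn from $P_0$ or $P_\lambda$, with the choice made before the outcome is drawn. Telescoping, and using $J(\mathcal M_0)=\bar J+O(1/H)$, gives
$$J(\widetilde{\mathcal M})=J(\mathcal M_0)+O(1/H)-\lambda(1-\gamma)\sum_t\gamma^t\,\mathbb E_\pi\big[\sigma^2(y_t)\mathbf 1\{\text{transition }t\text{ is tilted}\}\big].\tag{4}$$

### C.3 Proof of Theorem 4.2

**The population quantity.** Under $\pi$ we have $g_t=\bar J+\psi_t+h_n(y_t,x_{t+1})$, where
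$$h_n(y,x')=(\gamma V_n-v)(x')-(Q_n-q)(y).$$
Here $\|h_n\|_\infty\to0$, and the stationary mean of $h_n$ is $-(1-\gamma)\mathbb E_dV_n=O(1/H)$. Write $Z_0=-\lambda k\bar J+\phi_n(x_0)-X$, where
$$X=\frac1k\sum_{j<k}\phi_n(x_j)+\lambda\sum_{j<k}\big(\psi_j+h_n(y_j,x_{j+1})\big).$$

Start the chain from $d$. By Lemma C.1, the first term tends to $\rho_0$ in probability and the $h_n$ term tends to zero. The $\psi_j$ are bounded stationary ergodic martingale differences with variance $\sigma^2$. The martingale central limit theorem gives
$$X\Rightarrow\mathcal N\big(\rho_0,\ 2(\rho-\rho_0)\big).$$
Since $\lambda^2k=O(1)$, Lemma C.1 and the Azuma–Hoeffding moment bound give $\mathbb Ee^{-2X}=O(1)$. So $e^{-X}$ is uniformly integrable. Also $d^\beta_{\mathcal M_0}(x)e^{\phi_n(x)}=(1+o(1))d(x)$. Hence
$$\log\Psi=-\lambda k\bar J+\rho-2\rho_0+o(1).\tag{5}$$

**Estimation.** We show that $U/\Psi\to1$ in probability. Since $\Psi\ge e^{-Z_{\max}}$, it suffices to prove
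$$|\bar Y-Y_*|+\sqrt{K/n}=o_P(e^{-2Z_{\max}}).$$
Note that $Z_{\max}=O(\sqrt{\log n})$. Both $\sqrt{K/n}$ and the standard deviation of $\bar Y$ are at most $n^{-\alpha_n/2}=\exp(-\frac12\log^{4/5}n)$, which is small enough. We know $\mathbb EY\le Y_*$, so it remains to bound $\mathbb EY$ from below.

Put $w=(nH)^{1-2\alpha_n}$ and $W_t'=W_t\mathbf 1\{W_t\le w\}$. Let $Y'$ be the unclipped sum in Algorithm 1 with $W'_t$ in place of $W_t$. Changing measure gives
$$\mathbb EY'\ge Y_*-\gamma^{T-k}-\max_x\Pr_\pi(W_0>w\mid x_0=x).$$
Here $\gamma^{T-k}=O(1/n)$. Moreover $\log w-\kappa k=(1+o(1))\alpha_n\log(nH)$. By Lemma C.1 and Azuma's inequality, the last probability is at most $\exp(-c\alpha_n^2\log n)=\exp(-c\log^{3/5}n)$.

If $|t-j|\ge k$, conditioning on the start of the later window gives $\mathbb E[W_t'W_j']\le1$. Otherwise $\mathbb E[W_t'W_j']\le w$. Therefore
$$\mathbb EY'^2\le1+2kw/H\le1+2kn^{1-2\alpha_n}.$$
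Since $Y\ge\min\{K,Y'\}\ge Y'-Y'^2/K$, we obtain $\mathbb EY\ge\mathbb EY'-O(kn^{-\alpha_n})$. All these errors are $o(e^{-2Z_{\max}})$.

**Conclusion.** We have $kZ_{\max}/H\to0$ and $\|V_n\|_\infty=O(1)$. Substituting (5) into Algorithm 1 gives
$$\hat J=\bar J+O(1/H)-\frac{2(\rho-\rho_0)+o_P(1)}{\lambda k}=J(\mathcal M_0)-(1+o_P(1))\Delta_n.\qquad∎$$

### C.4 Proof of Theorem 4.3

Fix $\eta\in(0,1)$ with $(1+\eta)^{-2}>1-\varepsilon$. Fix $b$ so large that $\bar\xi\ge\max\{2,\ b\kappa/(1+\eta)\}$. For active $y$, set
$$p_y=\frac{(1+\eta)d(y)}{\bar\xi}\in(0,1),\qquad m=\lceil(1+\eta)b\log N\rceil,\qquad R=\lceil\sqrt m\rceil,\qquad\lambda=\frac{\Delta_n}{(1+\eta)^2\sigma^2}.$$

**Construction.** A *cell* of type $y$ is blank with probability $1-p_y$ and otherwise holds an element of $\mathcal X$. That element has law $P_0(\cdot|y)$ in a *fair* cell and $P_\lambda(\cdot|y)$ in a *tilted* cell.

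The memory $\omega$ consists of one tape for each active $y$, holding cells of type $y$ at positions $-R+1,\dots,m$. It records only the contents of the cells, and not whether they are fair or tilted. Let $\nu$ be the law of $\omega$ when all cells are independent and fair. Initially $\omega\sim\nu$, independently of $x_0$, which has the same law as in $\mathcal M_0$.

If $y=(x,a)$ is inactive, $\widetilde{\mathcal M}$ draws $x'\sim P_0(\cdot|y)$ and redraws $\omega\sim\nu$. If $y$ is active, it performs two operations.

1. *Read.* Remove the cell at position $0$ of tape $y$. Move the cells at negative positions one place right, and insert a new fair cell at position $-R+1$. Repeat until the removed cell is not blank. Its content is $x'$.
2. *Shift.* Move every tape $\xi(y)$ places left, which means right if $\xi(y)<0$. Discard cells that leave a tape. Fill vacancies on the right with new tilted cells, and vacancies on the left with new fair cells.

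Let $\mathcal F_t$ record the $(x,a)$-history up to $x_t$ and the contents of all cells removed by earlier reads. Cell movements depend only on this information, and the policies ignore $\omega$. By induction on $t$, under either policy:

> (∗) $\mathcal F_t$ determines which cells are tilted. Given $\mathcal F_t$, the cells on the tapes are independent, and each has the law with which it was created.

Fair and tilted cells have the same probability of being blank. So each transition follows $P_0$ or $P_\lambda$, according to the origin of the cell that ends the read. The process is therefore $O(\lambda)$-close under both policies, and (4) applies.

**Step 1: the data do not reveal the tilt.** We claim that at time $t$ every tilted cell has position greater than $m-D_t$. Reads only move cells right. After the shift, old tilted cells have positions greater than $m-D_t-\xi_t$, and new ones have positions greater than $m-\xi_t$. Both numbers are at least $m-D_{t+1}$. An inactive pair removes all tilted cells. The claim follows by induction.

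While $D_t\le m$, every cell at a nonpositive position is fair, so $x_{t+1}\sim P_0(\cdot|y_t)$. We can couple each trajectory with one from $\mathcal M_0$ until $D_t$ exceeds $m$. By Lemma C.3, the $(x,a)$-parts of the datasets are within total variation
$$\zeta=nTe^{-m/b}\le N^{-\eta}.$$

**Step 2: coverage.** By Step 1, each tape holds at most $D_t$ tilted cells. A tilted cell has density at least $1-\lambda\|\psi\|_\infty$ relative to a fair one. By (∗), the law of $\omega_t$ given $\mathcal F_t$ is therefore at least $(1-C\lambda D_t)\nu$ pointwise. Lemmas C.1 and C.3 give
$$d^\beta_{\widetilde{\mathcal M}}(x,\omega)\ge\nu(\omega)\big(\mu(x)-O(\lambda+1/H)\big)=(1-o(1))\,\mu(x)\nu(\omega),\tag{6}$$
uniformly in $(x,\omega)$.

Under $\pi$, the $x$-marginal of the occupancy tends to $d$. By (∗), the conditional law of $\omega$ given $x$ is a mixture of products of fair and tilted cells. A tilted cell of type $y$ has divergence $p_y(\lambda^2\sigma^2(y)/2+O(\lambda^3))$ from a fair one. Using (6), the chain rule and convexity of KL,
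$$\begin{aligned}\mathrm{KL}(d^\pi_{\widetilde{\mathcal M}}\|d^\beta_{\widetilde{\mathcal M}})&\le\rho_0+(m+R)\sum_yp_y\frac{\lambda^2\sigma^2(y)}2+o(1)\\&\le\rho_0+(1+\eta)^3\frac{\lambda^2\sigma^2\log N}{2\kappa}+o(1)\\&=\rho_0+\frac{\rho-\rho_0}{1+\eta}+o(1).\end{aligned}$$
This is less than $\rho$ for large $n$.

**Step 3: under $\pi$, almost all transitions are tilted.** Inactive pairs never occur under $\pi$. Fix a tape $y$, and let $G_t$ be the number of cells that the read at step $t$ removes from it. Given $(\mathcal F_t,a_t)$, this is geometric with mean $1/p_y$ if $y_t=y$, and zero otherwise.

Every fair cell was either present initially or entered on the left. Consider one that entered on the left during step $i$. As long as it remains on the tape, its position after step $t\ge i$ is at most
$$-R+\sum_{j=i}^t(G_j-\xi_j).$$
It can be removed by the read at a step $t>i$ only if its position before that step is at least $1-G_t$. It can be removed during step $i$ itself only if $G_i>R$. In either case,
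$$S_i:=\sup_{t\ge i}\sum_{j=i}^t(G_j-\xi_j)\ge R-\xi_{\max}.\tag{7}$$

The function $\mathbf 1\{\cdot=y\}/p_y-\xi(\cdot)$ has stationary mean $\bar\xi/(1+\eta)-\bar\xi<0$. The variables $G_j-\mathbf 1\{y_j=y\}/p_y$ are martingale differences with bounded variance. By Lemma C.1, for large $n$,
$$\sum_{j=i}^{i+\ell-1}(G_j-\xi_j)\le L_\ell+C-c\ell,$$
where $L_\ell$ is a martingale with $\mathbb EL_\ell^2\le C\ell$. Doob's maximal inequality on the ranges $2^h\le\ell<2^{h+1}$ yields
$$\Pr(S_i\ge R-\xi_{\max})\le\sum_{h\ge0}\frac{C2^{h}}{(R/2+c2^h)^2}\le\frac CR.$$

At most $G_i+\xi_{\max}$ cells enter on the left during step $i$. By (7) and Cauchy–Schwarz, the expected number of them that are ever read is $O(R^{-1/2})$.

Charge each such read to the step at which its cell entered, which can only increase its discount weight. Add the $m+R$ initial cells and sum over the finitely many tapes. The discounted frequency of fair transitions is then
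$$O\big(m/H+R^{-1/2}\big)=o(1).$$
By (4) and Lemma C.1,
$$J(\widetilde{\mathcal M})=J(\mathcal M_0)-(1+o(1))\lambda\sigma^2=J(\mathcal M_0)-\frac{1+o(1)}{(1+\eta)^2}\,\Delta_n.$$

**Conclusion.** For large $n$, this value is less than $J(\mathcal M_0)-(1-\varepsilon)\Delta_n$. By Step 2, the family in Lemma C.2 lies in $\mathfrak M_\rho$. By Step 1 and that lemma, the probability in the theorem is at most $\delta+N^{-\eta}+2/N$. ∎

### C.5 Proof of Theorem 4.4

Independent tilts produce density ratios that are not uniformly bounded. We therefore group outcomes into packets and limit the total tilt of each packet.

Fix an active $y^*$ with $\sigma^2(y^*)>0$, and fix $b$ with $\bar\xi\ge1$. Put
$$m=\lceil2b\log N\rceil,\qquad\varepsilon_1=\varepsilon/C_1,\qquad\lambda=c_1\varepsilon_1/\sqrt m,$$
where $C_1$ is a large constant and $c_1$ a small one. In this proof, constants do not depend on $\varepsilon$.

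**Construction.** A *packet* is a queue of $m$ cards with values in $\mathcal X$. A *fair* packet has independent cards with law $P_0(\cdot|y^*)$. A *loaded* packet is drawn from first card to last. Its cards are drawn from $P_\lambda(\cdot|y^*)$ until their accumulated log-likelihood ratio against $P_0(\cdot|y^*)$ first leaves $[-\varepsilon_1,\varepsilon_1]$. Its remaining cards are fair.

For large $n$, the density of a loaded packet relative to a fair one lies in $[e^{-2\varepsilon_1},e^{2\varepsilon_1}]$. The log-likelihood ratio of a tilted card has mean and variance $O(\lambda^2)$. By Kolmogorov's inequality, for small $c_1$, all $m$ cards of a loaded packet are tilted with probability at least $3/4$.

The memory consists of a phase $\theta\in\{0,\dots,m-1\}$, a front packet and a back packet. A *reset* draws a uniform phase and two fair packets, independently. Call this law $\nu$. The process starts with a reset, and a step at $y$ has three parts.

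1. If $y=y^*$, remove the first card of the front packet, use it as $x'$, and append a fair card. Otherwise draw $x'\sim P_0(\cdot|y)$.
2. If $y$ is inactive, reset. Otherwise add $\xi(y)$ to $\theta$.
   - If now $\theta\ge m$, subtract $m$, discard the front packet, move the back packet to the front, and draw a loaded back packet.
   - If now $\theta<0$, add $m$, discard the back packet, move the front packet to the back, and draw a fair front packet.
3. Independently, with probability $1/m$, reset. We call such a reset *spontaneous*.

Let $\mathcal F_t$ record the $(x,a)$-history, the phases and the reset times. Cards are read in order, so we may draw each one only when it is read. Whether the next card is tilted is then determined by $\mathcal F_t$. Hence the process is $O(\lambda)$-close, and (4) applies.

**Step 1: the data do not reveal the tilt.** Between resets, consider the phase without reduction modulo $m$. A loaded packet is created when this phase crosses a multiple of $m$ upward. It first reaches the front when the phase crosses the next multiple. That requires $D_t>m$. By Lemma C.3, we may take $\zeta=Ne^{-m/b}\le1/N$ in Lemma C.2.

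**Step 2: coverage.** Fix either policy and a time $t$. Condition on the last spontaneous reset, or the start, having occurred $\ell$ steps earlier. Condition also on the value of $x$ at that moment. We compare the law of $(x_t,\omega_t)$ with its law when $\lambda=0$.

For this comparison, draw the contents of a loaded packet when it first reaches the front, or at time $t$ if it is still waiting at the back. This does not change the law. Each such draw contributes a factor in $[e^{-2\varepsilon_1},e^{2\varepsilon_1}]$ to the likelihood ratio between the two processes.

Before first reaching the front, a loaded packet occupies the back for at least $m/(2\xi_{\max})$ steps. There are therefore at most $1+2\xi_{\max}\ell/m$ such draws. The two laws agree pointwise up to the factor
$$\exp\big(\pm2\varepsilon_1(1+2\xi_{\max}\ell/m)\big).\tag{8}$$
When $\lambda=0$, the coordinate $x$ follows $P_0$, and $\omega_t\sim\nu$ independently of $x_t$. Indeed, translations preserve the uniform phase, and all unread cards are fair.

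Now average over $t$ with weights $(1-\gamma)\gamma^t$. The age $\ell$ tends to infinity in probability and is stochastically dominated by a geometric variable of mean $m$. So, for large $C_1$, the factors in (8) have mean $1+O(\varepsilon_1)$ and bounded second moment. The $\ell$-step law of the benchmark chain converges to its stationary law. Uniformly in $(x,\omega)$, we obtain
$$d^\pi_{\widetilde{\mathcal M}}(x,\omega)=\big(1+O(\varepsilon_1)+o(1)\big)\,d(x)\nu(\omega),$$
$$d^\beta_{\widetilde{\mathcal M}}(x,\omega)=\big(1+O(\varepsilon_1)+o(1)\big)\,\mu(x)\nu(\omega).$$
For large $C_1$ and $n$, the family in Lemma C.2 lies in $\mathfrak M^\varepsilon$.

**Step 3: a constant fraction of transitions are tilted.** Run $\pi$ from a spontaneous reset with phase $\theta$. With probability at least $e^{-4}$, no further reset occurs in the next $3m$ steps. Condition on this event.

By Lemma C.1 and Azuma's inequality, with probability $1-o(1)$ the following hold uniformly for $\ell\le3m$:

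- the unreduced phase after $\ell$ steps is $\theta+\ell\bar\xi+o(m)$;
- the number of visits to $y^*$ in these steps is $\ell\,d(y^*)+o(m)$.

On this event, the packet that moves to the front when the phase first reaches $2m$ is loaded. It is at the front at every step with $\theta+\ell\bar\xi\in[2.25m,2.75m]$. So at least $c_2m$ of its cards are read, where $c_2=d(y^*)/(3\bar\xi)$.

When that packet first arrives at the front, its contents are independent of the past. All its cards are tilted with probability at least $3/4$. Hence, with conditional probability at least $1/2$, there are at least $c_2m$ tilted transitions in these $3m$ steps.

Each step ends in a spontaneous reset with probability $1/m$, and distinct resets are credited with disjoint transitions. The discounted frequency of tilted transitions is therefore at least $\gamma^{3m+1}e^{-4}c_2/2$. This is bounded away from zero because $m/H\to0$.

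By (4), $J(\widetilde{\mathcal M})<J(\mathcal M_0)-c_0\varepsilon/\sqrt{\log N}$ for a suitable $c_0>0$ and all large $n$. Lemma C.2 completes the proof. ∎
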